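# The Complexity of Responsibility for Self-Join-Free Conjunctive Queries: A Counterexample and a Corrected Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The responsibility of a tuple for a query answer is determined by how many other tuples must be deleted before the answer depends on it. Meliou, Gatterbauer, Moore and Suciu stated a dichotomy between PTIME and NP-hardness for this problem, for conjunctive queries without self-joins under set semantics. Freire, Gatterbauer, Immerman and Meliou found that some of the supposedly easy queries are hard, and published a revised dichotomy. We show that the revision is also incorrect, unless P = NP: a six-atom query that it classifies as NP-complete is in PTIME. The example cannot be accommodated by any value-preserving rule that declares relations exogenous. We then prove a corrected dichotomy for the same setting, separately for each relation that may contain the tuple. Responsibility is NP-complete if the query has a triad that is *exposed* to that relation, and is in PTIME otherwise. Exposure is a connectivity condition that can be tested in polynomial time. The classification extends to relations that mix endogenous and exogenous tuples.

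## 1 Introduction

A user who is surprised by a query answer may face hundreds of input tuples that contributed to it. Meliou et al. [7] proposed to rank them by *responsibility*. A tuple has responsibility $1/(1+k)$ if $k$ deletions are necessary and sufficient to make the answer depend on it. They gave a max-flow algorithm for *linear* queries, whose atoms can be ordered so that each variable occurs in consecutive atoms. This paper determines how far beyond linear queries tractability extends, for conjunctive queries without self-joins under set semantics.

Earlier answers rest on *domination*. If a query contains $A(x)$ and $R(x,y)$, then deleting $A(a)$ destroys every derivation that deleting $R(a,b)$ does. This suggests treating $R$ as exogenous, that is, never deleting from it. But one derivation of the answer has to survive, and it may need $A(a)$. Freire et al. [3] showed that this invalidates the dichotomy of [7]. They replaced domination by the stricter *full domination*, and stated that responsibility is NP-complete exactly when a structure called a *triad* remains after all fully dominated atoms are made exogenous.

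**Example 1.1 (Three queries).** Let all relations be endogenous in

$$
\begin{aligned}
q_\triangle &\;:\!-\; R(x,y),\,S(y,z),\,T(z,x)\\
q_{\rm rats} &\;:\!-\; A(x),\,R(x,y),\,S(y,z),\,T(z,x)\\
q^* &\;:\!-\; A(x),\,B(y),\,R(x,y,u,v),\,U(x,y,u,v'),\,S(y,z),\,T(z,x).
\end{aligned}
$$

In each query, $R,S,T$ form a triad and no atom is fully dominated. So [3] classifies all three as NP-complete. The first two are indeed hard, but we show that $q^*$ reduces to bipartite matching.

| Query | According to [7] | According to [3] | This paper |
|---|---|---|---|
| $q_\triangle$ | NP-hard | NP-complete | NP-complete |
| $q_{\rm rats}$ | PTIME | NP-complete | NP-complete for tuples of $R,S,T$; PTIME for $A$ |
| $q^*$ | PTIME, by an unsound rule | NP-complete | PTIME for all tuples |

*Figure 1: Three classifications of the queries in Example 1.1. Unless P = NP, each earlier one fails on one row.*

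The reason is that domination acts on tuples rather than on relations. Once the surviving derivation is fixed, a tuple is worth deleting only if it agrees with that derivation on every variable covered by a smaller endogenous atom. Those variables then behave like constants. A triad causes hardness precisely when its three atoms remain connected without them, both to each other and to the atom of the tuple being explained. We call such a triad *exposed*.

**Contributions and outline.** All results concern the data complexity of Why-So responsibility for self-join-free conjunctive queries under set semantics (Sect. 2).

- We show that $q^*$ is in PTIME, although no atom of its triad can be made exogenous without changing responsibilities (Sect. 3).
- We prove that every exposed triad makes responsibility NP-complete (Sect. 4.1).
- We give a polynomial-time algorithm for all remaining cases (Sect. 4.2). This yields a dichotomy for every query and target atom, which also covers mixed relations (Sect. 4.3).

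Sect. 5 discusses related work and Sect. 6 concludes. The longer proofs are in the Appendix.

## 2 Responsibility and Triads

A *query* $q$ is a Boolean conjunctive query in which no relation occurs twice. Relations are sets. Each atom is *endogenous* or *exogenous*, and so are all its tuples. As usual, we remove head variables by substitution, and constants and repeated variables by selection.

A *witness* is a valuation $w$ that maps every atom $F$ to a tuple $w(F)$ of the database $D$. We say that $w$ *uses* these tuples, and that a set containing one of them *hits* $w$.

**Definition 2.1 (Responsibility [7]).** A *contingency* for an endogenous tuple $t$ is a set $\Gamma$ of endogenous tuples such that $D-\Gamma\models q$ and $D-\Gamma-\{t\}\not\models q$. The *responsibility* of $t$ is $\rho_t=1/(1+\min_\Gamma|\Gamma|)$, or $0$ if there is no contingency.

Fix an endogenous *target atom* $g$. The problem $\mathrm{RSP}(q,g)$ asks, given $D$, a tuple $t$ of $g$ and a number $k$, whether $t$ has a contingency of size at most $k$. It belongs to NP.

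If two endogenous atoms have the same variables, corresponding tuples are used by the same witnesses, and one of the atoms (not $g$) can be made exogenous. We assume this has been done. In set operations, an atom stands for its set of variables. Two sets *meet* if they intersect, and *miss* each other otherwise.

Two variables are *adjacent* if they occur together in an atom, endogenous or not. We write $q-X$ for the resulting graph with the variables $X$ removed. The *branches* of an atom $F$ are the connected components of $q-F$. Since atoms are cliques, an atom $G\not\subseteq F$ meets exactly one branch of $F$, which we denote by $\mathrm{br}_F(G)$.

**Definition 2.2 (Triad [3]).** A *triad* is a set of three endogenous atoms such that any two of them meet a common branch of the third.

Equivalently, any two are joined by a path that uses no variable of the third. The next definition is new.

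**Definition 2.3 (Exposed Triad).** The *shadow* $\mathrm{sh}(F)$ of an atom $F$ is the union of all endogenous atoms $A\subsetneq F$. A triad $\{F_1,F_2,F_3\}$ is *exposed to $g$* if a single connected component of

$$q-\big(\mathrm{sh}(F_1)\cup\mathrm{sh}(F_2)\cup\mathrm{sh}(F_3)\big)$$

meets each of $F_1,F_2,F_3$ and $g$.

**Example 2.4 (Three queries, continued).** In $q_{\rm rats}$, the shadows of $R,S,T$ have union $\{x\}$. The remaining component $\{y,z\}$ meets $R,S,T$ but not $A$.

The triads of $q^*$ are $\{R,S,T\}$ and $\{U,S,T\}$. For both, the union of the shadows is $\{x,y\}$, and the remaining components are $\{z\}$ and $\{u,v,v'\}$. Neither triad is exposed to any atom.

## 3 Limits of Domination

We first state domination in a form that is sound for responsibility.

**Definition 3.1 (Pattern).** A *pattern* is a connected set of variables that meets $g$. For a pattern $P$, let $\mathrm{Min}(P)$ be the set of endogenous atoms $F$ such that $P$ meets $F$ and misses $\mathrm{sh}(F)$.

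These are the inclusion-minimal endogenous atoms that meet $P$, so they are pairwise incomparable. A triad is exposed to $g$ exactly when it is contained in $\mathrm{Min}(P)$ for some pattern $P$.

Fix a witness $\theta$ that uses $t$. The *support* of a tuple or witness is the set of variables on which it differs from $\theta$. A tuple of an endogenous atom $F$ is *useful* if its support is nonempty and misses $\mathrm{sh}(F)$. A witness $w$ is *relevant* if its support is a pattern $P$. In that case its useful tuples are the $w(F)$ with $F\in\mathrm{Min}(P)$.

Let $c(\theta)$ be the smallest number of useful tuples that hit all relevant witnesses.

**Lemma 3.2 (Tuple Domination).** The minimum size of a contingency for $t$ is the minimum of $c(\theta)$ over the witnesses $\theta$ that use $t$.

**Theorem 3.3 (Counterexample).** For the query $q^*$:

1. The responsibility of every tuple can be computed in PTIME.
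2. On some database, a tuple of $U$ has a unique minimum contingency, and it contains a tuple from each of $R$, $S$ and $T$.

*Proof.* (1) For every pattern $P$, at most one of $A,T,R$ belongs to $\mathrm{Min}(P)$. Indeed, $A$ requires $x\in P$, which excludes $T$ and $R$. If both $T$ and $R$ belonged to it, then $P$ would contain $z$, meet $\{u,v\}$ and miss $\{x,y\}$, so it would be disconnected. Symmetrically, at most one of $B,S,U$ belongs to $\mathrm{Min}(P)$.

Thus a relevant witness has at most one useful tuple from each of these two groups. After taking the tuples that are the only useful tuple of some relevant witness, computing $c(\theta)$ is a bipartite vertex cover problem. Now apply Lemma 3.2.

(2) Write valuations in the order $(x,y,z,u,v,v')$. Let $D$ consist of the tuples of the all-zero valuation and of

$$(0,0,0,1,0,a),\qquad (a,0,1,0,0,0),\qquad (0,a,2,0,0,0),\qquad a\in\{1,2\}.$$

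These seven valuations are the only witnesses, and only the all-zero one uses $t=U(0,0,0,0)$. A contingency must therefore hit the other six with nonzero tuples. The tuples $R(0,0,1,0)$, $S(0,1)$ and $T(2,0)$ hit two each, and together hit all six. Every other nonzero tuple hits only one. ∎

In [3, Sect. 5], a variable of $F$ is *solitary* if it cannot reach another endogenous atom without passing through another variable of $F$. The atom $F$ is *fully dominated* if each of its non-solitary variables lies in an atom strictly contained in $F$. No atom of $q^*$ is fully dominated: the condition fails for $u$ in $R$ and $U$, for $z$ in $S$ and $T$, and for the only variable of $A$ and of $B$. So part 1 refutes the hardness half of that dichotomy, unless P = NP.

Part 2 shows that a better definition of full domination would not help. Making any of $R,S,T$ exogenous changes a responsibility, so every value-preserving rule leaves the triad in place. Adding variables to exogenous atoms, the other weakening step of [7], cannot destroy a triad either. Since linear queries have no triads, $q^*$ has no value-preserving weakening to a linear query.

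## 4 Complexity of Responsibility

### 4.1 Hard Queries

**Theorem 4.1 (Exposed Triads).** If $q$ has a triad exposed to $g$, then $\mathrm{RSP}(q,g)$ is NP-complete, even on instances in which exactly one witness uses $t$.

We reduce from the problem of hitting all triangles of a tripartite graph with few edges. The three atoms of the triad represent the three kinds of edges. Their shadows are frozen to the values of the surviving witness, which protects the dominating tuples from deletion.

Freezing may cut the paths that define the triad, and the encoding would then contain spurious triangles. To prevent this, we give certain edges a separate copy for each triangle containing them. The copies are tied together by additional witnesses that run through a dominating atom.

### 4.2 PTIME Queries

Assume in this subsection that no triad is exposed to $g$. Since we cannot hope to linearize the query, we order each set $\mathrm{Min}(P)$ instead. A tuple may occur in witnesses with different supports, so these orders must be compatible. The following graph records the requirement.

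**Definition 4.2 (Facing Graph).** The vertices of $\Phi$ are the pairs $(F,B)$, where $F$ is an endogenous atom and $B$ is a branch of $F$. For each pattern $P$ and all distinct $F,G\in\mathrm{Min}(P)$, an edge joins $(F,\mathrm{br}_F(G))$ and $(G,\mathrm{br}_G(F))$. The edges arising from $P$ form the subgraph $\Phi_P$.

**Lemma 4.3 (One Pattern).** Every $\Phi_P$ is bipartite.

**Lemma 4.4 (All Patterns).** $\Phi$ is bipartite.

The second lemma is the main step. It shows that patterns which are harmless individually cannot form an odd cycle together.

Given a proper coloring of $\Phi$ with the colors *left* and *right*, write $F<G$ if $(F,\mathrm{br}_F(G))$ is colored right.

**Lemma 4.5 (Compatible Orders).** There is a proper coloring for which $<$ is a linear order on every $\mathrm{Min}(P)$.

This coloring depends only on $q$ and $g$.

> **Algorithm 1: Responsibility without exposed triads**
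>
> 1. If no witness uses $t$, return $0$.
> 2. For each witness $\theta$ that uses $t$:
>    - Create a network whose nodes are a source, a sink and the useful tuples.
>    - For each relevant witness, add a path from the source to the sink through its useful tuples, in the order $<$ of their atoms.
>    - Use max-flow to find the least number $k_\theta$ of tuple nodes that separate the source from the sink.
> 3. Return $1/(1+\min_\theta k_\theta)$.

**Theorem 4.6 (No Exposed Triad).** If no triad of $q$ is exposed to $g$, then Algorithm 1 computes the responsibility of any tuple of $g$ in PTIME.

### 4.3 The Dichotomy

**Corollary 4.7 (Responsibility Dichotomy).** Let $q$ be a self-join-free conjunctive query under set semantics, and let $g$ be an endogenous atom.

- If some triad is exposed to $g$, then $\mathrm{RSP}(q,g)$ is NP-complete.
- Otherwise, $\mathrm{RSP}(q,g)$ is in PTIME.

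Which case applies can be decided in time polynomial in the size of $q$.

*Proof.* Combine Theorems 4.1 and 4.6. The criterion requires four connectivity computations for each triple of atoms. ∎

A triad exposed to some atom is also exposed to its own members. Hence, if $t$ may come from any endogenous relation, the problem is NP-complete when some triad is exposed to its own members, and in PTIME otherwise.

**Extensions.** The general model of [7] also permits *mixed* atoms, for which the input specifies which tuples are endogenous. Let $q^+$ be obtained from $q$ by giving each mixed atom a new variable of its own and declaring it endogenous.

**Proposition 4.8 (Mixed Relations).** Let $g$ be an endogenous or mixed atom of $q$. Then $\mathrm{RSP}(q,g)$ is NP-complete if $q^+$ has a triad exposed to the atom corresponding to $g$, and is in PTIME otherwise.

## 5 Related Work

**Responsibility.** Meliou et al. [7] adapted the definitions of Halpern and Pearl [5] and of Chockler and Halpern [2] to queries. The scheme of fixing a surviving witness and then computing a minimum cut is theirs. The revision in [3] continues to be cited as the corrected dichotomy [8]. Makhija and Gatterbauer [6] showed that the complexity can depend on the target atom, which includes the tractability of $A$ in $q_{\rm rats}$. Their set-semantics criteria still rest on full domination. They also give a dichotomy for bag semantics, which our example does not affect.

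**Resilience.** Freire et al. [3] introduced triads to classify resilience, the variant in which no witness has to survive. Our example does not affect that classification either. Our encoding of triangles in the variables of a triad follows theirs. Protecting a dominating tuple by placing it in the surviving witness is an idea from [3, 6]. What we add to the lower bound is the exposure condition and a linking construction that works for every exposed triad. For recent results on resilience with self-joins, see [1].

**Linear orders.** Lemma 4.3 is the analogue, for one pattern, of the linearization of triad-free queries in [3]. We derive it from Tucker's theorem [9]. The facing graph is modeled on Gallai's forcing relation for transitive orientations [4].

## 6 Conclusions

Under set semantics, exposed triads determine whether responsibility for a self-join-free conjunctive query is in PTIME or NP-complete. One minimum cut per surviving witness, as proposed in [7], suffices for every case on the PTIME side. Weakening the query to a linear one does not, because the tuples worth deleting depend on which witness survives.

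## Appendix A: Nomenclature

| Symbol | Meaning |
|---|---|
| $g$, $t$, $\theta$ | target atom, target tuple, surviving witness |
| $q-X$ | graph of the variables outside $X$ |
| $\mathrm{br}_F(G)$ | component of $q-F$ that $G$ meets |
| $\mathrm{sh}(F)$ | union of the endogenous atoms strictly inside $F$ |
| $\mathrm{Min}(P)$ | minimal endogenous atoms meeting the pattern $P$ |
| $\Phi$, $\Phi_P$ | facing graph, and its part arising from $P$ |

## Appendix B: Tuple Domination

**Proof of Lemma 3.2.** A set $\Gamma$ of endogenous tuples is a contingency exactly when it avoids some witness $\theta$ that uses $t$ and hits every witness that does not use $t$.

Take such $\Gamma$ and $\theta$, and discard the tuples that no witness uses. Each remaining $f\in\Gamma$, say of atom $F$, has nonempty support. Choose a minimal endogenous atom $A\subseteq F$ that meets this support. The restriction of $f$ to $A$ is a useful tuple, and every witness that uses $f$ uses it too. Relevant witnesses do not use $t$, so these restrictions hit all of them. Hence $c(\theta)\le|\Gamma|$.

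Conversely, let $\Gamma$ be a set of useful tuples that hits all relevant witnesses. It avoids $\theta$. Let $w$ be a witness that does not use $t$, and let $P$ be the connected component of its support that meets $g$. Define $w'$ to equal $w$ on $P$ and $\theta$ elsewhere.

Every atom $F$ is a clique, so $w'(F)$ is either $w(F)$ or $\theta(F)$. Thus $w'$ is a relevant witness and uses a tuple of $\Gamma$. That tuple is not used by $\theta$, so it is used by $w$. ∎

## Appendix C: Hard Queries

**Proof of Theorem 4.1.** The following problem is NP-complete ([7, proof of Theorem 4.1]; [3, Sect. 3.1]): given a tripartite graph with parts $V_1,V_2,V_3$ and a number $k$, is there a set of at most $k$ edges that contains an edge of every triangle?

We may assume that each edge lies in a triangle. For a triple $\tau=(\tau_1,\tau_2,\tau_3)$, let $\tau_{-i}$ be the pair obtained by omitting $\tau_i$. An edge of this form has *type* $i$.

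**Structure of the query.** Let $\{F_1,F_2,F_3\}$ be exposed to $g$. Let $Z$ be the union of the three shadows, and let $P$ be the component of $q-Z$ that meets $F_1,F_2,F_3,g$. Let $B_i$ be the branch of $F_i$ that the other two atoms meet. The definitions give:

- **(a)** Every atom that meets $P$ is contained in $P\cup Z$.
- **(b)** $Z-F_i\subseteq B_i$.
- **(c)** An endogenous atom that meets $P$ and is contained in $F_i$ equals $F_i$.

Call $i$ *direct* if $Z\subseteq F_i$, and *indirect* otherwise. For $y\in P$, let $I(y)$ be the set of direct indices $i$ with $y\in F_i$. Put $P_j=B_j$ if $j$ is direct, and $P_j=P$ otherwise. Then:

- **(d)** $P_j$ is a connected subset of $P$, it meets both atoms $F_i$ with $i\ne j$, and $j\notin I(y)$ for all $y\in P_j$.

For direct $j$, the inclusion $B_j\subseteq P$ holds because $B_j$ is connected, misses $Z$, and meets $F_i-Z\subseteq P$ for $i\ne j$.

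For each indirect $i$, choose an endogenous atom $G_i\subseteq Z$ with $G_i\not\subseteq F_i$. One exists because $Z$ is a union of endogenous atoms. It misses $P$, and $G_i-F_i\subseteq B_i$.

**The database.** For each edge of indirect type $i$, list the triangles $\tau^1,\dots,\tau^d$ that contain it. For each of the $d-1$ consecutive pairs, create a new symbol $\ell$, called a *link* of type $i$ on that edge. Let $L$ be the total number of links.

The database $D$ consists of the tuples of the following *base valuations*.

- The valuation $\theta$ is $0$ everywhere.
- For each triangle $\tau$, the valuation $w_\tau$ maps $y\in P$ to the list $(\tau_j)_{j\notin I(y)}$, and all other variables to $0$.
- For each link $\ell$ of type $i$ and each of its two triangles $\tau$, the valuation $u_{\ell,\tau}$ agrees with $w_\tau$ on $F_i$. It takes the value $\ell$ on $G_i-F_i$, the value $(\ell,\tau)$ on the rest of $(P\cup B_i)-F_i$, and $0$ elsewhere.

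Values of different kinds are distinct; in particular, the empty list is not $0$. We call $\ell$ and $(\ell,\tau)$ the *$\ell$-values*. The target tuple is $t=\theta(g)$.

Write $f_i(\tau)=w_\tau(F_i)$. By (d), this tuple determines $\tau_{-i}$. If $i$ is direct, it depends only on $\tau_{-i}$. If $i$ is indirect, it determines all of $\tau$.

The two valuations of a link $\ell$ of type $i$ are both $0$ on $G_i\cap F_i$, so they use the same tuple $\gamma_\ell$ of $G_i$. We call the $f_i(\tau)$ and the $\gamma_\ell$ the *main tuples*.

We will use the following observation.

- **(e)** Let $\ell$ have type $i$. If a witness takes an $\ell$-value somewhere on $B_i$, then it takes $\ell$-values on all of $B_i$.

Indeed, an atom containing such a variable takes its tuple from a valuation of $\ell$. These valuations have $\ell$-values throughout $B_i$, and $B_i$ is connected.

**Claim 1.** *Every witness $w\neq\theta$ is nonzero on every variable of $P$.*

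This is true of every base valuation other than $\theta$. So if $w$ is nonzero on one variable of $P$, it is nonzero on that variable's neighbors in $P$, and hence on all of $P$.

If $w$ is nonzero outside $P$, then it takes an $\ell$-value on $B_i$ for a link $\ell$ of some type $i$. By (e), $w(F_j)$ comes from a valuation of $\ell$ for $j\ne i$. Thus $w$ is nonzero on $F_j\cap P$, and the first case applies. This proves the claim.

Since $P$ meets $g$, only $\theta$ uses $t$. The contingencies are therefore the sets of endogenous tuples that avoid $\theta$ and hit all other witnesses.

**Claim 2.** *Every witness $w\ne\theta$ uses either*

- *$f_1(\sigma),f_2(\sigma),f_3(\sigma)$ for a triangle $\sigma$, or*
- *$f_i(\tau)$ and $\gamma_\ell$ for a triangle $\tau$ and a link $\ell$ on $\tau_{-i}$.*

For $y\in P_j$, the value $w_\tau(y)$ or $u_{\ell,\tau}(y)$ records the vertex $\tau_j$. This follows from (d) and the fact that the atoms $G_i$ miss $P$. In $w$, adjacent variables of $P_j$ take their values from a common base valuation. So all variables of $P_j$ record the same vertex $\sigma_j$. Since $F_i$ meets $P_j$ for both $j\neq i$, we obtain:

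> $(*)$ If $w(F_i)$ comes from $w_\tau$ or $u_{\ell,\tau}$, then $\tau_{-i}=\sigma_{-i}$.

In particular, all three pairs $\sigma_{-i}$ are edges, so $\sigma$ is a triangle.

*Case 1: there is no $i$ such that $w$ takes a value of a type-$i$ link on $B_i$.* Since $F_i$ meets $B_j$ for $j\ne i$, the tuple $w(F_i)$ cannot come from a link of type $j$. Hence $w(F_i)=f_i(\tau)$ for some $\tau$, and $\tau_{-i}=\sigma_{-i}$. If $i$ is indirect, then $F_i$ also meets $P_i=P$, so $\tau=\sigma$. Either way, $w(F_i)=f_i(\sigma)$.

*Case 2: $w$ takes $\ell$-values on $B_i$, where $\ell$ has type $i$.* Let $j,j'$ be the other two indices. By (e), the tuples $w(G_i)$, $w(F_j)$ and $w(F_{j'})$ come from valuations of $\ell$. So $w(G_i)=\gamma_\ell$. Applying $(*)$ to $F_j$ and $F_{j'}$ shows that $\ell$ lies on the edge $\sigma_{-i}$.

If $w(F_i)$ came from a link $\ell'$ of type $j$, then (e) would put an $\ell'$-value on $F_{j'}\cap B_j$. This is impossible, because $w(F_{j'})$ comes from a valuation of $\ell$. Type $j'$ is excluded in the same way. So $w(F_i)=f_i(\tau)$ with $\tau_{-i}=\sigma_{-i}$. This proves the claim.

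**Claim 3.** *For each endogenous tuple $h$ not used by $\theta$, some main tuple is used by every base valuation that uses $h$.*

If $h$ contains an $\ell$-value, take $\gamma_\ell$. Otherwise the atom $H$ of $h$ meets $P$, and $H\subseteq P\cup Z$ by (a).

Suppose that some $u_{\ell,\tau}$ of type $i$ uses $h$. Then $H$ misses $(P\cup B_i)-F_i$. By (b) and (c), $H=F_i$, and $h=f_i(\tau)$ is itself main.

Now suppose that only valuations $w_\tau$ use $h$. If $h$ determines $\tau$, take $f_1(\tau)$. If not, some index $j$ belongs to $I(y)$ for all $y\in H\cap P$. Then $H\cap P\subseteq F_j$ and $Z\subseteq F_j$. By (c), $H=F_j$, and again $h$ is main. This proves the claim.

**Correctness.** We show that $k$ edges suffice exactly when $t$ has a contingency of size at most $L+k$.

Let $X$ be an edge set that meets all triangles. For each edge of direct type in $X$, delete its single tuple. For each edge of indirect type $i$, with triangles $\tau^1,\dots,\tau^d$, delete the $d$ tuples $f_i(\tau^s)$ if the edge is in $X$, and its $d-1$ link tuples otherwise. This deletes $L+|X|$ tuples. By Claim 2, they form a contingency.

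Conversely, let $\Gamma$ be a contingency. By Claim 3, there is a set $\Gamma'$ of at most $|\Gamma|$ main tuples that hits all base valuations other than $\theta$. The only main tuples used by $w_\tau$ are the three $f_i(\tau)$. Hence

$$X=\{\tau_{-i}: f_i(\tau)\in\Gamma'\}$$

meets all triangles.

The only main tuples used by a valuation $u_{\ell,\tau}$ of type $i$ are $f_i(\tau)$ and $\gamma_\ell$. So for each edge of indirect type, $\Gamma'$ contains a vertex cover of the path

$$f_i(\tau^1),\ \gamma_{\ell_1},\ f_i(\tau^2),\ \dots,\ \gamma_{\ell_{d-1}},\ f_i(\tau^d).$$

This path has a matching of size $d-1$ that avoids any prescribed $f_i(\tau^s)$. The cover therefore has at least $d-1$ elements, and at least $d$ if the edge is in $X$. The paths are disjoint, and each edge of direct type in $X$ accounts for one further tuple. Thus $|\Gamma|\ge L+|X|$. ∎

## Appendix D: PTIME Queries

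Throughout this appendix, no set $\mathrm{Min}(P)$ contains a triad.

**Proof of Lemma 4.3.** Tucker's theorem [9] concerns a family of subsets of a finite set $X$. It states that $X$ has a linear order in which every member of the family is consecutive, unless there is an *asteroidal triple*. This is a set of three elements, any two of which are joined by a chain of successively intersecting members that do not contain the third.

Take $X=\mathrm{Min}(P)$. For each connected set $Y$ of variables, put into the family the set $X_Y$ of atoms in $X$ that meet $Y$.

Consider a chain $X_{Y_1},\dots,X_{Y_r}$ from $G$ to $H$ whose members do not contain $F$. Each $Y_s$ lies in a branch of $F$. Successive sets $Y_s$ meet a common atom, so they lie in the same branch. Thus $G$ and $H$ meet a common branch of $F$. An asteroidal triple would therefore be a triad, so the order exists.

For $F\in X$ and a branch $B$ of $F$, the set $X_B$ is consecutive and does not contain $F$. It therefore lies on one side of $F$. Coloring $(F,B)$ by that side gives a proper coloring of $\Phi_P$. ∎

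The next lemma replaces a vertex of $\Phi$ by one with a smaller shadow.

**Lemma D.1 (Descent).** Suppose that $(F,B)$ is adjacent in $\Phi$ to $(G,C)$ and to $(H,E)$, and that some $v\in\mathrm{sh}(F)$ lies in neither $G$ nor $H$. Then $(G,C)$ and $(H,E)$ have a common neighbor $(F',B')$ with $\mathrm{sh}(F')\subsetneq\mathrm{sh}(F)$.

*Proof.* Let $F'\subsetneq F$ be a minimal endogenous atom containing $v$. Then $\mathrm{sh}(F')\subseteq\mathrm{sh}(F)-\{v\}$. Let $B'$ be the branch of $F'$ that contains $B$.

Take a pattern $P$ with $F,G\in\mathrm{Min}(P)$. Since $P$ meets the clique $F$, the set $P'=P\cup\{v\}$ is a pattern. It meets $F'$ and $G$ and misses their shadows, so $F',G\in\mathrm{Min}(P')$. Moreover, $G$ meets $B\subseteq B'$, and $F'$ meets $C$ because $v\in F-G\subseteq C$. Hence $(F',B')$ is adjacent to $(G,C)$. The same argument applies to $(H,E)$. ∎

**Proof of Lemma 4.4.** For a walk $W$ in $\Phi$, let $\mathcal S(W)$ be the family of all subsets of shadows of atoms on $W$. Suppose that there is an odd closed walk. Choose one, $W$, with $\mathcal S(W)$ inclusion-minimal, and let $Z$ be a maximal member of $\mathcal S(W)$.

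Call a vertex *high* if its atom has shadow $Z$, and *low* if that shadow belongs to $\mathcal S(W)-\{Z\}$. This last family is closed under subsets. An odd closed walk of low vertices would therefore contradict the choice of $W$. We construct one.

Let $P$ be the union of all patterns that miss $Z$. Every edge at a high vertex arises from such a pattern. Since all patterns meet the clique $g$, the union $P$ is again a pattern. All high atoms on $W$ belong to $\mathrm{Min}(P)$. If all vertices of $W$ were high, then $W$ would lie in $\Phi_P$, contrary to Lemma 4.3.

So every maximal run of high vertices lies in a segment

$$(G,C),\ (F_1,B_1),\ \dots,\ (F_r,B_r),\ (H,E)$$

with low ends. It suffices to replace each such segment by a low walk with the same ends and the same parity.

*Step 1: moving the ends into $\Phi_P$.* We have $Z\not\subseteq G$. Otherwise every endogenous $A\subsetneq F_1$ would be contained in $G$, and strictly so because $G\not\subseteq F_1$. That would give $\mathrm{sh}(G)\supseteq Z$, although $(G,C)$ is low.

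The pattern of the first edge misses $Z$ and meets $G$, so $P$ meets $G$. Choose $G'\in\mathrm{Min}(P)$ with $G'\subseteq G$, and let $C'$ be the branch of $G'$ that contains $C$. The vertex $(G',C')$ is low.

Since $Z\not\subseteq G'$, we have $G'\neq F_1$, and hence $\emptyset\ne G'-F_1\subseteq B_1$. Also $F_1$ meets $C\subseteq C'$. So $(G',C')$ is adjacent to $(F_1,B_1)$ in $\Phi_P$. Lemma D.1, applied with any $v\in Z-G$, gives a low walk of length two from $(G,C)$ to $(G',C')$.

Construct $(H',E')$ from $(H,E)$ in the same way.

*Step 2: bypassing the run.* The walk

$$(G',C'),\ (F_1,B_1),\ \dots,\ (F_r,B_r),\ (H',E')$$

lies in the bipartite graph $\Phi_P$. If $H'$ meets $C'$ and $G'$ meets $E'$, then its ends are adjacent in $\Phi_P$. In that case its length is odd, and we replace it by this edge.

Otherwise we may assume by symmetry that $H'$ misses $C'$. Pick $v\in Z-G'$. Then $v\in F_1-G'\subseteq C'$, so $v\notin H'$. Every $F_s$ contains $v$, and therefore $F_s-G'\subseteq C'$.

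We claim that $G'$ meets $B_r$. For $r=1$ this was shown in Step 1. For $r\ge2$, the connected set $B_r$ meets $F_{r-1}$, so if it missed $G'$ it would lie inside $C'$. But $B_r$ meets $H'$, and $C'$ does not.

Thus $(F_r,B_r)$ is a common neighbor of the two ends in $\Phi_P$, and the walk has even length. Lemma D.1, applied with $v$, provides a low common neighbor to replace it. ∎

**Proof of Lemma 4.5.** Every proper coloring makes $<$ a tournament on each $\mathrm{Min}(P)$. We must choose one without directed triangles.

*Choosing the coloring.* For a set $K$ of variables, call a component $C$ of $q-K$ a *$K$-petal* if every endogenous atom that meets $C$ contains $K$. Call an edge between $(F,B)$ and $(G,C)$ *free* if $B$ and $C$ are distinct $K$-petals for $K=F\cap G$.

Suppose that this edge is free and that $(H,E)$ is another neighbor of $(F,B)$. Then $H$ meets $B$, so $K\subseteq H\subseteq K\cup B$. Hence $F\cap H=K$. Moreover, $C$ is a branch of $H$ that meets $F$, so $E=C$. The new edge is therefore free, with the same two petals. The same holds for neighbors of $(G,C)$.

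Consequently, in a component of $\Phi$ that contains this edge, every edge joins a vertex with branch $B$ to a vertex with branch $C$. Fix a linear order $\prec$ on all sets of variables. In each such component, color a vertex right if its branch is the $\prec$-larger of the two, and left otherwise. Give the other components any proper coloring, using Lemma 4.4.

*Excluding triangles.* Suppose that $F<G<H<F$ in $\mathrm{Min}(P)$. Then any two of these atoms meet different branches of the third. So a variable shared by two of them belongs to all three. Let $K$ be their common intersection.

The sets $F-K$, $G-K$ and $H-K$ are nonempty and disjoint. They lie in three different components $C_F,C_G,C_H$ of $q-K$. Otherwise, take a shortest path in $q-K$ that joins two of the sets. It avoids the third set, so two of the atoms meet a common branch of the third.

It follows that $\mathrm{br}_G(F)=\mathrm{br}_H(F)=C_F$, and likewise for $C_G$ and $C_H$. If all three components were $K$-petals, the three edges would be free, and we would have $C_F\prec C_G\prec C_H\prec C_F$.

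So we may assume that some endogenous atom $A$ meets $C_F$ and does not contain $K$. The set $P'=P\cup C_F$ is a pattern, because both parts meet $F$. Since $C_F$ misses $G$ and $H$, both remain in $\mathrm{Min}(P')$.

Choose $A'\in\mathrm{Min}(P')$ with $A'\subseteq A$. It does not contain $K$, so it differs from $G$ and $H$ and is incomparable with them. Hence $A'-K$ is a nonempty subset of $C_F$. Thus $A'$ meets the same branches of $G$ and $H$ as $F$ does, which gives $H<A'<G$.

But $G$ and $H$ share a variable of $K-A'$. They therefore meet the same branch of $A'$, and cannot lie on opposite sides of it. ∎

**Proof of Theorem 4.6.** For a fixed query there are polynomially many witnesses, so the algorithm runs in PTIME. By Lemma 3.2, it remains to show that $k_\theta=c(\theta)$. This follows once we know that every source–sink path in the network is the path of a single relevant witness.

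Let $w_1,w_2$ be relevant witnesses that share a useful tuple $f$ of an atom $F$. Define their *splice* $w$ to agree with $f$ on $F$, with $w_1$ on the left branches of $F$, and with $w_2$ on the right branches. Every atom meets at most one branch of $F$, so it takes its tuple from $w_1$ or from $w_2$. Hence $w$ is a witness, and $w(g)\neq t$.

The support of $w$ is connected. To see this, let $y$ be a support variable in a branch $B$ on which $w$ agrees with $w_s$. The support of $w_s$ contains a path from $y$ to the support of $f$. Until it first reaches $F$, this path stays in $B$. That initial part therefore also lies in the support of $w$. Since the support of $f$ is a nonempty clique, $w$ is relevant.

Whether a tuple is useful depends only on the tuple and $\theta$. A useful tuple precedes $f$ exactly when its atom meets a left branch of $F$. Moreover, the relative order of two atoms does not depend on the pattern. So the path of $w$ consists of the path of $w_1$ up to $f$, followed by the path of $w_2$ after $f$.

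Now take any source–sink path, with inner nodes $f_1,\dots,f_r$. Its first arc comes from a relevant witness whose path begins with $f_1$. Given a relevant witness whose path begins with $f_1,\dots,f_s$, splice it at $f_s$ with a witness that contributed the next arc. This extends the agreement by one arc. After the last arc, we have a relevant witness whose path is the given one. ∎

## Appendix E: Mixed Relations

**Proof of Proposition 4.8.** *Tractable case.* Transform an instance $D$ of $q$ into an instance of $q^+$. In each mixed relation, give every endogenous tuple one value of the new variable, and every exogenous tuple $|D|+1$ different values. A minimum contingency deletes all copies of a tuple or none, since deleting only some has no effect on the query. So $t$ has a contingency in $D$ exactly when the new instance has one of size at most $|D|$, and then the minimum sizes agree. Apply Theorem 4.6.

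*Hard case.* Build the instance of Appendix C for $q^+$ and project away the new variables. In the mixed relations, declare every tuple exogenous except $t$ and the main tuples. The witnesses of the result are exactly the projections of the old witnesses. We check that neither $t$ nor any main tuple is merged with another tuple.

- A tuple merged with $t$ would give a witness that differs from $\theta$ only on one new variable. This contradicts Claim 1, because $P$ meets three atoms.
- The atoms $G_i$ are not mixed. They lie in $Z$, and every variable of $Z$ occurs in at least two atoms.
- For $j\ne i$, the sets $P_j$ and $B_j$ are connected and meet both $F_i$ and another atom. So each contains an original variable of $F_i$. Those in the sets $P_j$ distinguish the different tuples $f_i(\tau)$ from each other and from $\theta(F_i)$. Those in $B_j$ distinguish them from the tuples contributed by links of type $j$.

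Consequently, every contingency of the projected instance is a contingency of the original one, and every contingency made of main tuples remains valid. The proof of Theorem 4.1 produces a minimum contingency made of main tuples, so the two instances have the same optimum. ∎
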